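\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{\LARGE\bf Independent Subformulas with Cancellation:\\
A Square-Root Law for Decomposing \#\textit{k}-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting algorithms gain speed by splitting a formula into independent parts.
A recent algorithm lets such splittings cancel one another and counts the
solutions of linear-size $k$-CNFs in time $2^{O(n/\sqrt{\log n})}$.
We study how far this idea can go when at most $M$ different partitions of the
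variables are used. We give explicit linear-size $3$-CNFs such that, for
$M\le n$, every representation as a signed sum of products of independent
factors has $2^{\Omega(n/\sqrt M)}$ terms or a factor on $\Omega(n/\sqrt M)$
variables. This holds over every field, and over $\mathbb C$ also for
approximations in the $\ell_1$-norm. For formulas of bounded degree and $M$ up
to order $\log n/\log\log n$, the exponent is tight within a factor
$O(\log^{3/2}M)$. It follows that signed sums of networks with $O(\log n)$
contraction trees need exponent $\Omega(n/(\sqrt{\log n}\log\log n))$, whatever
identities they use. For arbitrarily many partitions, we prove a cost bound of
$\Omega(n/\sqrt{\log n})$ for a narrower class of linear identities.
These results limit methods; they are not lower bounds for arbitrary algorithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}
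The problem $\#k$-SAT asks for the number $\#\Phi$ of satisfying assignments of
a $k$-CNF $\Phi$ with $n$ variables and $m$ clauses. If $\Phi$ consists of
subformulas without common variables, their counts multiply. Schmitt and
Wanka~\cite{SW} used large families of such independent subformulas to
accelerate Thurley's approximation scheme~\cite{Thu}, reaching time
$O(\varepsilon^{-2}\cdot1.51426^n)$ for $k=3$. Exact counters create
independence by branching, and thereby write $\Phi$ as a sum of nonnegative
products. This cannot give subexponential time: there are linear-size CNFs for
which every such sum with small factors has $2^{\Omega(n)}$ terms~\cite{BCMS}.

In October 2026, two preprints refuted the Exponential Time Hypothesis.
For fixed $k$, the algorithm of Anthropic~\cite{Ant} counts exactly in time
$2^{O(m/\sqrt{\log m})}$, and that of OpenAI~\cite{OAI} in time
$2^{O(n(\log\log n)^2/\sqrt{\log n})}$. We quote both results from the accounts
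in~\cite{Maj,GJ}. The first algorithm again splits the instance into parts, but
its terms carry signs, and different terms are split in different ways.

\paragraph{Topic of this work.}
Both running times contain the factor $\sqrt{\log n}$. Is this an accident of
the identities found so far, or is it what splitting with cancellation can
achieve? Majdoddin~\cite{Maj} studied a class of recursions containing the one
of~\cite{Ant}. For the members that work on grids, he proved a lower bound
corresponding to the exponent $n/\log n$, and he noted that ideal identities
would attain it if they existed. He also singled out identities outside his
class as a possible way forward.

We put no restriction on the identities. We consider arbitrary sums of products
of functions on disjoint blocks of variables, and only count how many different
partitions into blocks occur. The \emph{exponent} of such a sum is the logarithm
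of its number of terms or its largest block size, whichever is larger.

\paragraph{New Results.}
Our main result, Theorem~\ref{thm:lower}, gives explicit linear-size $3$-CNFs
for which $M\le n$ partitions require exponent $\Omega(n/\sqrt M)$. So saving a
factor $\lambda$ in the exponent takes $\Omega(\lambda^2)$ partitions. The bound
still holds if the sum only has to detect half of the solutions without false
positives, or to approximate the formula in the $\ell_1$-norm.
Theorem~\ref{thm:upper} matches it within a factor $O(\log^{3/2}M)$, for all
formulas of bounded degree and $M$ up to order $\log n/\log\log n$.

Corollary~\ref{cor:trees} extends the lower bound to nested splittings along $M$
contraction trees, at the loss of a factor $\log(2M)$. The recursion
of~\cite{Ant}, as described in~\cite{Maj}, uses $O(\log n)$ trees. Hence no
choice of identities improves its exponent by more than a factor
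$O(\log\log n)$. In particular, the exponent $n/\log n$ is out of its reach.

One may try to use many more partitions. Theorem~\ref{thm:relay} shows that this
does not help the linear identities behind Theorem~\ref{thm:upper}: their cost
is $\Omega(n/\sqrt{\log n})$ for any number of partitions with blocks of size at
most $n/5$. Theorem~\ref{thm:char2} gives an identity of another kind, in
characteristic $2$, that attains $n/\sqrt M$ with $M=\sqrt n-1$ prescribed
partitions. It applies only to a conjunction of disjoint equalities. We do not
obtain a faster algorithm for $\#k$-SAT.
Table~\ref{tab:res} summarizes the bounds.

\begin{table}[t]\small
\centering
\caption{\label{tab:res}Worst-case exponents for $k$-CNFs of bounded degree.
The upper bound in the second row needs $M\le c\log n/\log\log n$. The bound
from~\cite{Maj} concerns its grid recursions on complete networks. The last row
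refers to the cost defined in Sec.~\ref{subsec:relay}.}
\medskip
\begin{tabular}{@{}l|ll|l@{}}
method & previous lower bound & this paper & upper bound\\ \hline
nonnegative terms & $\Omega(n)$~\cite{BCMS} & --- & $n$\\[2pt]
signed terms, $M\le n$ partitions & see Sec.~\ref{subsec:rank} &
$\Omega\big(\frac{n}{\sqrt M}\big)$ &
$O\big(\frac{n\log^{3/2}M}{\sqrt M}\big)$ (Sec.~\ref{sec:upper})\\[4pt]
signed terms, $O(\log n)$ trees & $\Omega\big(\frac n{\log n}\big)$~\cite{Maj} &
$\Omega\big(\frac{n}{\sqrt{\log n}\,\log\log n}\big)$ &
$O\big(\frac n{\sqrt{\log n}}\big)$~\cite{Ant}\\[4pt]
linear relays, any $M$ & --- & $\Omega\big(\frac n{\sqrt{\log n}}\big)$ &
$O\big(n\sqrt{\frac{\log\log n}{\log n}}\big)$ (Sec.~\ref{subsec:relay})
\end{tabular}
\end{table}

\paragraph{Organization of Paper.}
Sec.~\ref{sec:prelim} defines decompositions, recalls the rank method, and
introduces the hard formulas. Sec.~\ref{sec:upper} shows what $M$ partitions can
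do, and Sec.~\ref{sec:lower} proves that they cannot do much more.
Sec.~\ref{sec:many} deals with large numbers of partitions.

\section{Decompositions, Matrix Rank, and the Hard Formulas}
\label{sec:prelim}

We identify a formula $\Phi$ with its $0/1$-valued function. Its \emph{degree}
is the largest number of other variables with which one variable shares a
clause. Logarithms are binary unless written $\ln$.

Let $X$ be a set of $n$ variables. A \emph{decomposition} of a function $g$ from
$\{0,1\}^X$ to a field is an identity
\[
g(x)=\sum_{j=1}^{R}\ \prod_{B\in\pi(j)} g_{j,B}(x|_B),
\]
where each $\pi(j)$ is a partition of $X$ and the factors $g_{j,B}$ are
arbitrary functions. It \emph{uses $M$ partitions} if there are at most $M$
different $\pi(j)$. Its \emph{exponent} is the maximum of $\log R$ and the
largest block size. Given a decomposition of exponent $w$, the sum
$\sum_xg(x)$ is obtained from $n\cdot2^{2w}$ values of the factors.

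We say that $g$ \emph{represents} $\Phi$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $g$ vanishes on all falsifying assignments and is nonzero on at least
half of the satisfying ones;
\item[(b)] $g$ is complex-valued and $\sum_x|g(x)-\Phi(x)|\le\#\Phi/2$.
\end{itemize}
Exact counting corresponds to $g=\Phi$. Case (a) allows arbitrary nonzero
weights, as used for deciding satisfiability, and case (b) allows approximation.
Sampling estimators, whose pointwise errors cancel only in the total, are not
covered.

\subsection{The rank method}
\label{subsec:rank}

Let $Y,Z\subseteq X$ be disjoint sets of equal size, and fix all other
variables. Then a function becomes a matrix whose rows and columns are the
assignments to $Y$ and to $Z$. The \emph{imbalance} of a partition $\pi$ is
\[
\imb(\pi)=\sum_{B\in\pi}\big||Y\cap B|-|Z\cap B|\big|.
\]
A product over $\pi$ becomes a Kronecker product of matrices, so its rank is at
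most
\begin{equation}\label{eq:rank}
\prod_{B\in\pi}2^{\min(|Y\cap B|,\,|Z\cap B|)}=2^{|Y|-\imb(\pi)/2}.
\end{equation}

This is the method of Raz~\cite{Raz} and of Raz and Yehudayoff~\cite{RY}. It has
also been applied to sums of ordered branching programs~\cite{BDS,CKSS}. These
works choose the split independently of the decomposition. For a partition with
few blocks, a uniformly random split gives an imbalance of only about $\sqrt n$.
Passing to the common refinement of the $M$ partitions, in turn, loses a factor
exponential in $M$. Our new step is a choice of $(Y,Z)$ that is correlated with
all $M$ partitions at once and gives each of them imbalance
$\Omega(n/\sqrt M)$.

\subsection{A monomer-dimer formula}

Fix an explicit family of simple cubic expanders $G=(V,E)$, see~\cite{HLW}.
Write $\nu=|V|$. There is a constant $\gamma\in(0,1]$ such that at least
$\gamma|S|$ edges leave every $S\subseteq V$ with $|S|\le\nu/2$.

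The formula $\Phi_G$ has a variable $x_v$ for every vertex and a variable $c_e$
for every edge. Its clauses are $(\bar c_e\lor\bar c_f)$ for all adjacent edges
$e,f$, and
\[
(\bar c_e\lor x_u\lor\bar x_v)\land(\bar c_e\lor\bar x_u\lor x_v)
\qquad\text{for all } e=\{u,v\}.
\]
It has $n=5\nu/2$ variables, $6\nu$ clauses and degree $6$, and every variable
occurs in six clauses. In a solution, the edges with $c_e=1$ form a matching
$\mu$, and the two ends of each edge of $\mu$ have equal values. Thus
$2^{\nu-|\mu|}$ solutions belong to $\mu$. We identify $v$ with $x_v$, so
partitions of the variables induce partitions of $V$.

\section{Cancelling Terms: What $M$ Partitions Can Do}
\label{sec:upper}

This section gives the upper bound against which our lower bounds are measured.
It yields no new running time. For the largest admissible $M$ its exponent
equals that of~\cite{OAI}, which also relies on interpolation and may be close
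to the construction below. We give a proof because we need the dependence on $M$
in the present model.

Let $J\ge2$ be a power of two, let $U=(\F_2^{\log J})^M$, and let $K=|U|=J^M$.
Every variable will get a label in $U$, and the partition $\pi_i$ will group the
variables by the $i$-th coordinate of their labels.

For $d\in U$, let $P_d$ be the translation matrix given by $(P_dy)_u=y_{u+d}$.
Let $\supp d$ be the set of nonzero coordinates of $d$. For $I\subseteq\supp d$,
let $d_I$ arise from $d$ by setting the coordinates outside $I$ to zero. The
first step replaces a long translation by short ones. It uses the interpolating
polynomial with which Alman and Williams~\cite{AW} showed that Hadamard matrices
are not rigid.

\begin{lem}\label{lem:short}
For $d\in U$ and an integer $r\ge1$, there are rationals $a_{d,I}$ such that
\[
P_d=\sum_{I\subseteq\supp d,\ |I|\le r}a_{d,I}\,P_{d_I}+L_d,
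\]
where the rows of $L_d$ are spanned by at most $2e^{-r^2/(2M)}K$ characters of
$U$.
\end{lem}

\begin{proof}
Let $s=|\supp d|$; the case $s=0$ is trivial. A character $\chi$ is an
eigenvector of $P_{d_I}$ with eigenvalue $\prod_{i\in I}b_i$, where
$b_i=\chi(d_{\{i\}})$. For a random $\chi$, the $b_i$ with $i\in\supp d$ are
independent uniform signs. The eigenvalue of $P_d$ is $(-1)^\omega$ with
$\omega=\sum_i(1-b_i)/2$.

At most $r+1$ integers $\omega$ satisfy $|\omega-s/2|\le r/2$, so a polynomial
of degree at most $r$ agrees with $(-1)^\omega$ on all of them. Expand it
multilinearly in the $b_i$ and call the coefficients $a_{d,I}$. Then $L_d$ is
diagonal in the character basis and annihilates every $\chi$ with
$|\omega-s/2|\le r/2$. Hoeffding's inequality bounds the number of the other
characters.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Phi$ be a CNF of degree at most $D$, where $1\le D\le n$. Let $M\ge2$
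satisfy $M(4+2\log M)+3\le\log n$. Then $\Phi$ has a decomposition over
$\mathbb Q$ that uses $M$ partitions, has blocks of size at most $2n/\sqrt M$,
and has $2^{O(Dn\log^{3/2}M/\sqrt M)}$ terms.
\end{theorem}

\begin{proof}
For bounded $M$, one term per solution suffices. So we may assume that
$r=\lceil\sqrt{6M\ln M}\,\rceil$ is at most $M/2$. Let $J$ be the least power of
two with $J\ge\sqrt M$. The hypothesis gives $n\ge8K^4$.

\emph{Labels.} Label the variables independently and uniformly. Call an ordered
pair of distinct variables \emph{adjacent} if they share a clause. For given
labels $u,v$, the number of adjacent pairs labeled $(u,v)$ has mean at most
$Dn/K^2$. Its variance is at most $4D^2n/K^2$, since a pair meets at most $4D$
pairs. By Chebyshev's inequality, some such number exceeds $2Dn/K^2$ with
probability at most $4K^4/n$. Likewise, some label occurs more than $2n/K$ times
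with probability at most $K^2/n$. Fix a labeling for which neither happens.
The blocks of each $\pi_i$ then have size at most $2n/J$.

\emph{Slots.} Let $T=\lfloor2Dn/K^2\rfloor$. For $d,v\in U$ and $1\le t\le T$,
let $y^{d,t}_v$ be the second variable of the $t$-th adjacent pair labeled
$(v+d,v)$, or $0$ if there is no such pair. The \emph{slot} $(u,d,t)$ holds the
value $y^{d,t}_{u+d}$. There are $S=K^2T\le2Dn$ slots.

Assign each clause to the label of its first variable. The clauses assigned to
$u$ depend only on the variables labeled $u$ and on the slots $(u,\cdot,\cdot)$.
Write their conjunction as a multilinear polynomial $\Phi_u$ in these.

\emph{Guessing.} Apply Lemma~\ref{lem:short} to every $d$. Let $A(x)$ be the
list of the sums $\sum_v\chi(v)\,y^{d,t}_v$, for all $d,t$ and all characters
$\chi$ that the lemma provides for $d$. It consists of $N\le2S/M^3$ integers in
$[-K,K]$, and it determines all the numbers $e_{u,d,t}=(L_dy^{d,t})_u$.

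For a possible value $A$ of this list, let $F_A(x;z_1,\dots,z_M)$ arise from
$\prod_u\Phi_u$ by substituting
\[
e_{u,d,t}+\sum_I a_{d,I}\Big(\prod_{i\in I}z_i\Big)\,y^{d,t}_{u+d_I}
\]
for the slot $(u,d,t)$, with $e_{u,d,t}$ computed from $A$. Then
\[
\Phi(x)=\sum_A[A(x)=A]\cdot F_A(x;1,\dots,1).
\]

\emph{Splitting.} The polynomial $F_A$ has degree at most $S$ in each $z_i$ and
total degree at most $rS$ in $z$. So each of its at most $(S+1)^M$ monomials in
$z$ has an exponent $h\le rS/M$ at some $z_i$. By interpolation, the coefficient
of this monomial is a linear combination of $(S+1)^{M-1}$ functions of the form
$[z_i^h]F_A$, with constants substituted for the other $z_j$.

After this substitution, the slot $s=(u,d,t)$ has the value
$\alpha_s+z_i\beta_s$. Here $\alpha_s$ depends only on the block $u_i$ of
$\pi_i$, and $\beta_s$ only on the block $u_i+d_i$. By multilinearity,
\[
[z_i^h]F_A=\sum_{|Q|=h}\ \prod_{s\in Q}\beta_s\cdot
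\prod_u(\partial_{Q_u}\Phi_u)(x;\alpha).
\]
The sum runs over sets $Q$ of slots, and $\partial_{Q_u}$ differentiates with
respect to those slots of $Q$ that belong to $u$. Every summand is a product
over $\pi_i$. Finally, $[A(x)=A]$ is a sum of at most $(2K+1)^{JN}$ products
over $\pi_i$: enumerate what each block contributes to each entry of $A$.

With $H$ the binary entropy function, we obtain
\[
\log R\le(J+1)N\log(2K+1)+2M\log(S+1)+S\cdot H(r/M).
\]
The three summands are $O(S\log M/M^{3/2})$, $O(\log^2n)$ and
$O(S\log^{3/2}M/\sqrt M)$.
\end{proof}

\section{Taking All Partitions into Account at Once}
\label{sec:lower}

We now bound decompositions of $\Phi_G$ from below. We first find a matching
that is cut many times by every partition. Then we split its endpoints into $Y$
and $Z$ so that every partition is imbalanced.

\subsection{Finding a matching that every partition cuts}

Let $\kappa=\gamma/100$. A partition \emph{cuts} an edge if the two ends lie in
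different blocks.

\begin{lem}\label{lem:match}
Let $\pi$ be a partition of $V$ with blocks of size at most $\nu/2$, and let
$\mu$ be the matching of a uniformly random solution of $\Phi_G$. With
probability $1-e^{-\Omega(\nu)}$, $\pi$ cuts at least $\kappa\nu$ edges of
$\mu$.
\end{lem}

\begin{proof}
By expansion, $\pi$ cuts at least $\gamma\nu/2$ edges of $G$. Among these,
choose a matching $e_1,\dots,e_s$ with $s\ge\gamma\nu/10$.

The probability of $\mu$ is proportional to $2^{-|\mu|}$. Condition on all edge
variables except those of $e_j$ and its four adjacent edges. Choosing $e_j$
alone among these five edges is always admissible and has weight $1/2$. The
choices without $e_j$ have total weight at most $(1+\frac12+\frac12)^2=4$. So
$e_j\in\mu$ has conditional probability at least $1/9$.

The conditioning includes all other $e_i$. Hence the number of $e_j$ in $\mu$
dominates a binomial variable with mean at least $\gamma\nu/90$, and the
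Chernoff bound applies.
\end{proof}

\subsection{Orienting the matching}

A \emph{split} of a matching puts one end of each edge into $Y$ and the other
into $Z$. We construct one from a random potential that is a sum of $M$
contributions, one per partition. Each contribution should shift the decision
for an edge with probability about $1/\sqrt M$.

The difficulty is that the partitions may be correlated in any way, so the other
contributions could cancel this effect. To exclude this, we resample one
contribution and show that the two outcomes are unlikely to be both balanced.

\begin{lem}\label{lem:orient}
Let $C=1000/\kappa^2$. Let $\mu$ be a matching on $V$, and let
$\pi_1,\dots,\pi_M$ be partitions of $V$ with blocks of size at most $b$, each
cutting at least $\kappa\nu$ edges of $\mu$. Suppose that $\nu/b$ and
$\nu/\sqrt M$ are at least $C\log(2M)$. Then $\mu$ has a split with
\[
\imb(\pi_i)\ge\frac{\kappa^2\nu}{80\sqrt M}\qquad\text{for all }i.
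\]
\end{lem}

\begin{proof}
For every $i$ and every block $B\in\pi_i$, choose an independent uniform sign
$s_{i,B}$. Let $s_i(v)$ be the sign of the block of $v$. Write the edges of
$\mu$ as $e=(u_e,v_e)$, and put
\[
\delta_{i,e}=s_i(u_e)-s_i(v_e)\in\{-2,0,2\}.
\]
Let $\tau=10\sqrt M/\kappa$, and choose independent thresholds $t_e$ uniformly
from $[-\tau,\tau]$. Set $\sigma_e=1$ if $\sum_i\delta_{i,e}>t_e$, and
$\sigma_e=-1$ otherwise. Put $u_e$ into $Y$ if $\sigma_e=1$, and $v_e$
otherwise. The other end goes into $Z$.

Fix $i$ and drop it from the notation, writing $s_B$ and $\delta_e$. For
$B\in\pi_i$, let
\[
m_B=|Y\cap B|-|Z\cap B|=\sum_e\sigma_e\big([u_e\in B]-[v_e\in B]\big).
\]
Now replace the signs of $\pi_i$ by independent copies, keeping all other signs
and all thresholds. Mark the resulting quantities with a prime. Then
\begin{equation}\label{eq:mono}
\sum_{B\in\pi_i}(s_B-s'_B)(m_B-m'_B)
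=\sum_{e\in\mu}(\delta_e-\delta'_e)(\sigma_e-\sigma'_e).
\end{equation}
With everything else fixed, $\sigma_e$ is nondecreasing in $\delta_e$. So every
summand on the right is nonnegative, and it is at least $4$ if
$\sigma_e\ne\sigma'_e$. The left side is at most
$2(\imb(\pi_i)+\imb'(\pi_i))$. Therefore
\begin{equation}\label{eq:flips}
\imb(\pi_i)+\imb'(\pi_i)\ge2\cdot|\{e:\sigma_e\ne\sigma'_e\}|.
\end{equation}

We bound the right side of~\eqref{eq:flips} in three steps. The first two use
McDiarmid's inequality~\cite{McD} and the fact that $\sum_B|B|^2\le b\nu$ for
each partition.

First, an edge cut by $\pi_i$ has $\delta_e\ne\delta'_e$ with probability $5/8$.
Changing $s_B$ or $s'_B$ changes the number of edges with
$\delta_e\ne\delta'_e$ by at most $|B|$. So there are at least $\kappa\nu/2$
such edges, except with probability $\exp(-\kappa^2\nu/(64b))$.

Second, let $\psi_e=\sum_{j\ne i}\delta_{j,e}$ and $W=\sum_e|\psi_e|$. Since
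$\mathrm E[\psi_e^2]\le2M$ and $|\mu|\le\nu/2$, we have
$\mathrm E[W]\le\nu\sqrt M$. Changing the sign of a block $B$ changes $W$ by at
most $2|B|$, and the squares of these bounds sum to at most $4Mb\nu$. So
$W\le2\nu\sqrt M$, except with probability $\exp(-\nu/(2b))$. In that case, at
most $\kappa\nu/4$ edges have $|\psi_e|>8\sqrt M/\kappa$.

Third, suppose that both events occur. Then for at least $\kappa\nu/4$ edges,
the numbers $\psi_e+\delta_e$ and $\psi_e+\delta'_e$ lie in $[-\tau,\tau]$ and
differ by at least $2$. The threshold $t_e$ separates them with probability at
least $1/\tau$, independently for different edges. The expected number of
separations is at least $\kappa^2\nu/(40\sqrt M)$. By the Chernoff bound, there
are at least $\kappa^2\nu/(80\sqrt M)$, except with probability
$\exp(-\kappa^2\nu/(320\sqrt M))$.

By the choice of $C$, the three exceptional probabilities sum to at most
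$3e^{-3\log(2M)}<M^{-2}$. Call an outcome \emph{bad} if its imbalance is below
$\kappa^2\nu/(80\sqrt M)$. By~\eqref{eq:flips}, the two outcomes are both bad
with probability less than $M^{-2}$.

Condition on the thresholds and on the signs of the other partitions. The two
outcomes are then independent and have the same probability $p$ of being bad.
Hence $\mathrm E[p]\le\sqrt{\mathrm E[p^2]}<1/M$. A union bound over $i$
completes the proof.
\end{proof}

\subsection{Putting the pieces together: The square-root law}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and
all $1\le M\le n$. Let $g$ represent $\Phi_G$, and consider a decomposition of
$g$ that uses $M$ partitions. If no block has more than $cn/\log(2M)$
variables, then it has at least $2^{cn/\sqrt M}$ terms. In particular, every
decomposition of $g$ that uses $M$ partitions has exponent $\Omega(n/\sqrt M)$.
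\end{theorem}

\begin{proof}
For small $c$ and large $n$, the size conditions of Lemmas~\ref{lem:match}
and~\ref{lem:orient} hold. Call a matching \emph{good} if each of the $M$
partitions cuts at least $\kappa\nu$ of its edges. By Lemma~\ref{lem:match} and
a union bound, at least $3/4$ of the solutions have a good matching.

A \emph{cell} is a subcube obtained by fixing the edge variables to a matching
$\mu$ and fixing the variables of the unmatched vertices. The cells are
disjoint, they contain all solutions, and a cell of $\mu$ contains $2^{|\mu|}$
solutions. For any split of $\mu$, the matrix of $\Phi_G$ on such a cell is the
identity matrix $I$ of order $2^{|\mu|}$.

We claim that on some cell of a good matching, the matrix $\Gamma$ of $g$ has
rank at least $2^{|\mu|}/4$ for every split. In case (a), at least $1/4$ of all
solutions lie in good cells and have $g\ne0$. So in some good cell, $\Gamma$ is
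diagonal and at least a quarter of its diagonal entries are nonzero.

In case (b), averaging gives a good cell in which the entries of $I-\Gamma$ have
absolute values summing to at most $\frac23\cdot2^{|\mu|}$. Let $P$ be the
orthogonal projector onto $\ker\Gamma$. Its entries have absolute value at most
$1$, so
\[
\dim\ker\Gamma=\operatorname{tr}\big((I-\Gamma)P\big)\le\tfrac23\cdot2^{|\mu|}.
\]
This proves the claim.

Choose the split of $\mu$ by Lemma~\ref{lem:orient}. By~\eqref{eq:rank}, each of
the $R$ terms has rank at most $2^{|\mu|-\kappa^2\nu/(160\sqrt M)}$ on the cell.
Rank is subadditive, so
\[
R\ge\tfrac14\cdot2^{\kappa^2\nu/(160\sqrt M)}.
\]
As $\nu/\sqrt M$ tends to infinity, this is the first statement. The second
follows from $\log(2M)\le2\sqrt M$.
\end{proof}

\subsection{Nested splittings}
\label{subsec:trees}

Dynamic programming can reuse intermediate results, which a flat sum of products
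cannot. To model this, let a \emph{contraction tree} be a rooted binary tree
whose leaves are the variables. A function has \emph{rank at most $W$ along the
tree} if, for every node, its matrix between the variables below the node and
all other variables has rank at most $W$. Weighted ordered branching programs of
width $W$ are a special case.

\begin{corollary}\label{cor:trees}
Let $1\le M\le n$, and let $g$ represent $\Phi_G$. Suppose that $g$ is a sum of
$R$ functions, each of rank at most $W$ along one of $M$ contraction trees. Then
\[
\log R+\log W=\Omega\Big(\frac{n}{\sqrt M\,\log(2M)}\Big).
\]
\end{corollary}

\begin{proof}
Let $b=cn/\log(2M)$. In each tree, repeatedly take a lowest node with more than
$b/2$ remaining leaves below it, and remove these leaves as one block. The block
has size at most $b$. After at most $2n/b$ steps, at most $b/2$ leaves remain,
and they form the last block.

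Consider a summand $f$ and the first block $B$ of its tree. Choose a basis among
the rows of the matrix of $f$ between $B$ and the rest. This writes $f$ as a sum
of at most $W$ products of a function on $B$ and a restriction of $f$.
Restrictions inherit the rank bounds, so we can continue with the next block.

We obtain a decomposition of $g$ that uses $M$ partitions and has at most
$R\cdot W^{2n/b}$ terms. Theorem~\ref{thm:lower} gives
$\log R+(2/c)\log(2M)\log W\ge cn/\sqrt M$.
\end{proof}

The corollary applies to the signed network sums of~\cite{Maj}. There the
formula is turned into a network of tables. An identity valid for all tables
rewrites it as a signed sum of networks, and each of these is contracted along a
tree. Attach every variable of the formula as an additional free index to one
table. The identity remains valid and now expresses the function $\Phi$. A term
depends linearly on each array computed for it. So if no array has more than
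$2^w$ entries and no table has more than $w$ variables, every term has rank at
most $2^w$ along its tree.

According to~\cite{Maj}, each level of the recursion of~\cite{Ant} merges either
the rows or the columns of a grid, reducing the number of nodes to about its
square root. This gives $\log\log n+O(1)$ binary choices and hence $O(\log n)$
trees. We rely on that description only for the present application. Any
recursion of this shape needs exponent
$\Omega(n/(\sqrt{\log n}\log\log n))$. This is so even if its identities involve
arbitrarily many nodes at once and are tailored to the formula.

More generally, let $0<\eta<1/2$. An exponent $n/(\log n)^{1/2+\eta}$ requires
$(\log n)^{1+2\eta-o(1)}$ trees, and an exponent $n^{1-\eta}$ requires
$n^{2\eta-o(1)}$ trees.

\section{Taking Many Partitions into Account}
\label{sec:many}

Theorem~\ref{thm:upper} stops below $M=\log n$ because all $J^M$ labels have to
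occur. One might hope to go further with a cleverer family of labels, for
instance the words of a code or points on a sphere. We show that no such family
helps as long as the identities remain of the same linear kind.

\subsection{Linear relays}
\label{subsec:relay}

Let $\pi_1,\dots,\pi_M$ be partitions, with repetitions allowed. Let
$\dist(x,x')$ be the fraction of them that separate the variables $x$ and $x'$.
A \emph{linear relay} for a formula, over any field, consists of
\begin{itemize}
\item a space $\mathcal E$ of linear forms in the variables;
\item a \emph{host} variable $h(C)$ for every clause $C$;
\item for every variable $x$ of $C$, a radius $\theta_{C,x}\ge0$ and a linear
form $\ell_{C,x}$ with $x-\ell_{C,x}\in\mathcal E$, all of whose variables are
within distance $\theta_{C,x}$ of $h(C)$.
\end{itemize}
Thus a clause reads each of its variables from nearby variables, up to forms
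that are guessed. The \emph{cost} of the relay is
$\dim\mathcal E+\sum_{C,x}\theta_{C,x}$.

These are the two quantities paid for in Sec.~\ref{sec:upper}, where
$\dim\mathcal E\le N$ and all radii are at most $r/M$. Taking $J=16$ and
$M=\lfloor\log(n/8)/16\rfloor$ in that construction gives a relay for $\Phi_G$
with blocks of size at most $n/8$ and cost $O(n\sqrt{\log\log n/\log n})$.

The lower bound rests on the structure theorem of Arora, Rao and
Vazirani~\cite[Theorem~1]{ARV}, which we use in the following form. There is a
constant $\alpha>0$ with this property. Let $p_1,\dots,p_\nu$ be unit vectors
whose squared distances obey the triangle inequality and satisfy
$\sum_{u<v}\|p_u-p_v\|^2\ge\nu^2/2$. Then there are two sets of at least
$\alpha\nu$ indices each such that all squared distances between them are at
least $\alpha/\sqrt{\log\nu}$.

\begin{theorem}\label{thm:relay}
For any number of partitions with blocks of size at most $n/5$, every linear
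relay for $\Phi_G$ has cost $\Omega(n/\sqrt{\log n})$.
\end{theorem}

\begin{proof}
For $v\in V$, let $p_v$ have one coordinate for each block of each partition,
equal to $M^{-1/2}$ if the block contains $v$ and to $0$ otherwise. These are
unit vectors with $\|p_u-p_v\|^2=2\dist(u,v)$, and $\dist$ obeys the triangle
inequality. As blocks have size at most $\nu/2$, we have
$\sum_{u<v}\|p_u-p_v\|^2\ge\nu^2/2$. So there are sets $A,B\subseteq V$ of size
at least $\alpha\nu$ at distance at least $\rho=\alpha/(2\sqrt{\log\nu})$.

For every variable $x$, let $f(x)=\dist(x,A)$. Fix $t\in[0,\rho)$, and divide
the variables into the two sides $f\le t$ and $f>t$. One side contains $A$ and
the other contains $B$, so at least $\gamma\alpha\nu$ edges of $G$ join the
sides. Each of them gives a clause with variables on both sides. Hence there are
at least $\gamma\alpha\nu$ pairs $(C,x)$ with $x$ and $h(C)$ on opposite sides.

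Call such a pair \emph{near} if $|f(h(C))-t|\le\theta_{C,x}$. If it is not near,
all variables of $\ell_{C,x}$ lie on the side of the host. Projecting
$x-\ell_{C,x}\in\mathcal E$ onto the other side then leaves exactly $x$. So each
side contains at most $\dim\mathcal E$ such variables $x$, and each of them
occurs in six clauses. Therefore at least $\gamma\alpha\nu-12\dim\mathcal E$
pairs are near.

A fixed pair is near for a set of values $t$ of measure at most
$2\theta_{C,x}$. Integrating over $t$ yields
\[
2\sum_{C,x}\theta_{C,x}\ge\rho\,(\gamma\alpha\nu-12\dim\mathcal E).
\]
Thus either $\dim\mathcal E=\Omega(n)$, or the radii sum to
$\Omega(n/\sqrt{\log n})$.
\end{proof}

\subsection{An identity that is not a relay}

Theorems~\ref{thm:lower} and~\ref{thm:relay} leave room for identities that use
many partitions in a different way. We show that these exist in a simple case.

Let $q$ be a power of $4$, let $n=q^2$, and let $\Tr:\F_q\to\F_2$ be the trace.
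Take one variable for each point $(a,b)\in\F_q^2$. The \emph{group} $(a,\beta)$
consists of the $q/2$ points $(a,b)$ with $\Tr(b)=\beta$. The $2$-CNF
$\mathrm{Eq}_q$ states that, for every $a$, the groups $(a,0)$ and $(a,1)$ carry
the same string. For $\zeta\ne0$, let $\pi_\zeta$ be the bipartition that puts
the group $(a,\beta)$ into block $\beta+\Tr(a/\zeta)$.

Of course, $\mathrm{Eq}_q$ is trivial to decompose if we may choose the
partition. The point is that each $\pi_\zeta$ cuts every clause, so it alone
needs $2^{n/2}$ terms.

Relays for these partitions have cost $\Omega(n)$. Indeed, different groups have
distance at least $1/3$, so a read of smaller radius uses only the group of the
host. Each clause has a variable outside that group. If most such reads have
radius below $1/3$, then projecting $\mathcal E$ onto a random set of groups
yields $\Omega(n)$ single variables in expectation.

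\begin{theorem}\label{thm:char2}
The least number of terms in a decomposition of $\mathrm{Eq}_q$ over $\F_q$ that
uses only the $q-1$ bipartitions $\pi_\zeta$ is $2^{\Theta(n^{3/4})}$.
\end{theorem}

\begin{proof}
(a) For the lower bound, take a bent function $\sigma:\F_q\to\{\pm1\}$, that is,
one whose Walsh coefficients are all $\pm\sqrt q$. It exists because $\log q$ is
even. Let $Y$ consist of the groups $(a,\beta)$ with $(-1)^\beta=\sigma(a)$, and
$Z$ of the others. Every $\pi_\zeta$ has imbalance $q^{3/2}$, and
$\mathrm{Eq}_q$ has full rank. Now apply~\eqref{eq:rank}.

\medskip

(b) For the upper bound, identify an assignment with a set $S\subseteq\F_q^2$.
For $|S|=q^2/2$, let
\[
T_S(z)=\prod\big((a+a')+(b+b')z\big),
\]
where the product runs over the unordered pairs of distinct points
$(a,b),(a',b')$ that lie both in $S$ or both outside $S$.

The lines $a+b\zeta=y$ form the direction $\zeta$, and the lines with constant
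$b$ form the direction $\infty$. A pair in direction $\zeta$ contributes
$(b+b')(z+\zeta)$, and a pair in direction $\infty$ contributes a nonzero
constant. Each direction has at least $e=2q\binom{q/2}{2}$ contributing pairs,
with equality exactly if $S$ halves all its lines. Hence
$Q_S=T_S/(z^q+z)^e$ is a polynomial of degree at most
\[
2\binom{q^2/2}{2}-(q+1)e=\frac{q^3}{4}.
\]
Put $Q_S=0$ if $|S|\ne q^2/2$.

\emph{The value at $0$.} Let $S_a=\{b:(a,b)\in S\}$. For subsets of $\F_q$,
let $\Delta(A)$ be the product of $b+b'$ over the pairs in $A$, and let
$\Res(A,B)$ be the product of $b+b'$ over $A\times B$. Up to a nonzero constant,
\[
Q_S(0)=\prod_a\,[\,|S_a|=q/2\,]\cdot\Delta(S_a)\,\Delta(\F_q\setminus S_a).
\]
Let $H_\beta=\Tr^{-1}(\beta)$, and write $S_a=A\cup(H_1\setminus B)$ with
$A\subseteq H_0$ and $B\subseteq H_1$. The factor of $a$ vanishes unless
$|A|=|B|$. In that case it equals $\Res(A,B)^{-2}$, times nonzero factors that
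depend only on $A$ or only on $B$.

By Cauchy's determinant formula in characteristic $2$, the same description fits
the $(A,B)$-minor of the invertible matrix $((b+b')^{-2})_{b\in H_0,b'\in H_1}$.
The matrix of all minors of an invertible matrix is invertible. So the factor of
$a$ is an invertible matrix between the groups $(a,0)$ and $(a,1)$. Applying its
inverse to every group $(a,1)$ turns $Q_S(0)$ into $\mathrm{Eq}_q$. This
preserves products over $\pi_\zeta$, since groups are never cut. It remains to
decompose $Q_S(0)$.

\emph{The expansion at $\zeta\ne0$.} Since $(q-1)q^2>q^3/4$, Hermite
interpolation expresses $Q_S(0)$ as a fixed linear combination of the Taylor
coefficients of order below $q^2$ at the points $\zeta\ne0$. Fix $\zeta$ and put
$u=z+\zeta$. On the line $a+b\zeta=y$ we have
$\Tr(b)+\Tr(a/\zeta)=\Tr(y/\zeta)$. So each line in direction $\zeta$ lies
within one block of $\pi_\zeta$.

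Enumerate the sizes $|S\cap L|$ for these $q$ lines $L$. There are at most
$(q+1)^q$ choices, and the indicator of each is a product over the lines. For
fixed sizes, the pairs within lines contribute to $T_S$ a fixed power of $u$,
with exponent at least $e$, times a product of functions of single lines.

A pair from different lines contributes $y+y'+bu+b'u$. The product of these
factors is symmetric in the values $bu$ on each set $S\cap L$ and on each set
$L\setminus S$. It is therefore a fixed polynomial in the elementary symmetric
functions of these $2q$ sets of values. The $j$-th such function is $u^j$ times
a function of a single line; give it weight $j$.

Every monomial in these functions is a product over $\pi_\zeta$. As
$z^q+z=u(1+u^{q-1})$, only monomials of weight below $q^2$ affect the required
Taylor coefficients. For any $\xi>0$, their number is at most
\[
\exp(\xi q^2)\prod_{j\ge1}\big(1-\exp(-\xi j)\big)^{-2q}
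\le\exp\Big(\xi q^2+\frac{4q}{\xi}\Big).
\]
The choice $\xi=q^{-1/2}$ gives $2^{O(q^{3/2})}$ terms in total.
\end{proof}

Note that this identity handles only one matching. We do not know how to treat
the several matchings of an expander with a common family of polynomially many
partitions. Whether the bound of Theorem~\ref{thm:lower} can be attained for $M$
far beyond $\log n$ remains open.

\begin{thebibliography}{99}\small

\bibitem{AW} J.~Alman and R.~Williams.
Probabilistic rank and matrix rigidity. In \emph{Proc.\ STOC}, 2017.

\bibitem{Ant} Anthropic.
Preprint refuting the Exponential Time Hypothesis, October 2026.
Quoted from~\cite{Maj}.

\bibitem{ARV} S.~Arora, S.~Rao, and U.~Vazirani.
Expander flows, geometric embeddings and graph partitioning.
\emph{J.~ACM} 56(2), 2009.

\bibitem{BDS} C.\,S.~Bhargav, P.~Dwivedi, and N.~Saxena.
Lower bounds for the sum of small-size algebraic branching programs.
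In \emph{Proc.\ TAMC}, 2024.

\bibitem{BCMS} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{Proc.\ IJCAI}, 2016. See also, by the same authors,
A strongly exponential separation of DNNFs from CNF formulas, arXiv:1411.1995.

\bibitem{CKSS} P.~Chatterjee, D.~Kush, S.~Saraf, and A.~Shpilka.
Lower bounds for set-multilinear branching programs.
In \emph{Proc.\ CCC}, 2024.

\bibitem{GJ} V.~Goenka and M.\,P.~Jhanwar.
Subexponential-time provers for sparse \#3SAT. arXiv:2611.41330, 2026.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
\emph{Bull.\ Amer.\ Math.\ Soc.} 43, 2006.

\bibitem{Maj} R.~Majdoddin.
Lowered crossover points of Anthropic's subexponential 3-SAT algorithm.
arXiv:2610.41622, 2026.

\bibitem{McD} C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, 1989.

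\bibitem{OAI} OpenAI.
Preprint refuting the Exponential Time Hypothesis, October 2026.
Quoted from~\cite{GJ,Maj}.

\bibitem{Raz} R.~Raz.
Multi-linear formulas for permanent and determinant are of super-polynomial
size. \emph{J.~ACM} 56(2), 2009.

\bibitem{RY} R.~Raz and A.~Yehudayoff.
Lower bounds and separations for constant depth multilinear circuits.
\emph{Computational Complexity} 18(2), 2009.

\bibitem{SW} M.~Schmitt and R.~Wanka.
Exploiting independent subformulas: A faster approximation scheme for
\#$k$-SAT. arXiv:1302.6900, 2013.

\bibitem{Thu} M.~Thurley.
An approximation algorithm for \#$k$-SAT. In \emph{Proc.\ STACS}, 2012.

\end{thebibliography}

\end{document}
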